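\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{High-dimensional networks and conservative selection\\ of nonlinear edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a network has more nodes than observations, a reasonable demand on neighbourhood selection is that it reports no spurious edges, whether or not the relations are linear. Here we determine how strong an edge must be to be found under this demand. A node depends in an arbitrary way on at most $d$ of $p$ Gaussian nodes with unknown covariance, and there are $n$ observations. We construct a selector whose probability of any false edge is at most $\alpha$, for every sample size, covariance matrix and response distribution. If $d\log p\le n^{1-\eta}$ and $d^2\le p^{1-\eta}$, the answer depends on the shape of the edge: (i) a polynomial edge of degree $k$ requires strength of order $\sqrt{\log p/n}+(d\log p/n)^{(k+1)/2}$, and (ii) any other shape, such as a sigmoid, requires only $\sqrt{\log p/n}$, as if the covariance were known. The selector attains these rates without knowing the shape, and no conservative selector does better. Linear edges are therefore the hardest to find, and the familiar sparsity barrier at $\sqrt n$ is a consequence of linearity. Selectors based on second moments, including minimum description length with a linear model, remain subject to that barrier for every shape. For well-conditioned predictors, rate (ii) is attained in polynomial time.
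\end{abstract}

\section{Introduction}

An edge in an estimated network is usually read as a direct relation, and in a large network there are many opportunities to report one that does not exist. With 300 nodes of at most five neighbours each, more than 98\% of the 44\,850 pairs are unconnected. Waldorp (2026) therefore takes as the goal of nodewise selection (Meinshausen and B\"uhlmann, 2006) that the selected neighbourhood $\hat S$ is contained in the true one, $S$, with high probability. That paper argues that minimum description length (MDL) with a linear model meets this goal even when the node depends nonlinearly on its Gaussian neighbours. The empty set meets it too. What remains to be known is which edges can be found subject to this guarantee, and what is lost by fitting a linear model.

For linear edges the answer is well understood. The debiased lasso estimates a coefficient with error of order $n^{-1/2}+d\log p/n$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). When the covariance is unknown, the second term cannot be removed (Ren et al., 2015; Cai and Guo, 2017; see Xie and Huang, 2026, for general linear functionals). So the parametric rate is lost once $d$ exceeds about $\sqrt n$.

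For a nonlinear response, inference is available for the linear projection or for a single index, using a known or sparse precision matrix (B\"uhlmann and van de Geer, 2015; Eftekhari et al., 2021). Model-X methods allow any response but need the distribution of the predictors (Cand\`es et al., 2018). Huang and Janson (2020) relax this for Gaussian predictors if $n>2p$ or if their graph is known and sparse. Without any assumption, conditional independence cannot be tested (Shah and Peters, 2020).

Our contribution is the optimal rate for edges of every shape, with no sparsity assumption on the precision matrix and no model for the other edges. The $\sqrt n$ barrier moves to $n^{2/3}$ for quadratic edges and to $n^{3/4}$ for cubic edges. For a shape that is not a polynomial, every sparsity $n^{1-\eta}$ is allowed.

The closest earlier idea is higher-order orthogonality (Mackey et al., 2018; Jin et al., 2025). That work obtains faster rates for a linear effect from \emph{non-Gaussian} residuals, and shows that Gaussian residuals prevent this. Here the residuals are Gaussian, they need not be estimable, and the gain comes from the shape of the effect. We also use the decorrelating vectors of Zhang and Zhang (2014) and Javanmard and Montanari (2014), rotation tests (Langsrud, 2005), selection by rejecting all competing sets (Peters et al., 2016), and the testing of a candidate set against all its enlargements (Misra et al., 2020).

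Section~\ref{sec:model} gives the model and Section~\ref{sec:intuition} explains why shape matters. Section~\ref{sec:selection} describes the selector, and Section~\ref{sec:limits} shows that it is optimal and discusses computation. The proofs are in the appendices.

\section{Neighbourhoods of a nonlinear node}\label{sec:model}

\subsection{The nodewise model}

We call the node of interest $Y$ and the other nodes $X=(X_1,\dots,X_p)$. We assume $X\sim N(0,\Sigma)$, where $\Sigma$ is positive definite and unknown. The neighbourhood $S$ is the smallest set such that $Y$ is independent of $X$ given $X_S$; it is unique because $X$ has a positive density. The class $\mathcal P_d$ contains all such distributions with $|S|\le d$. Nothing else is assumed about $Y$.

The data are $n$ independent copies of $(X,Y)$, collected in a matrix $\X$ with columns $x_j$ and a vector $y$. Fix $\alpha\in(0,1/4]$ and let $n,p\ge2$. A selector $\hat S$ is \emph{conservative} if
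\[
\Pb(\hat S\subseteq S)\ge 1-\alpha\quad\text{for every distribution in }\mathcal P_d .
\]
We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For $a,b\in\mathbb R^n$ we put $|a|_q=(n^{-1}\sum_i|a_i|^q)^{1/q}$ and $\ip ab=n^{-1}\sum_ia_ib_i$. Functions act on vectors coordinatewise. Throughout,
\[
L=\log(np/\alpha),\qquad \varepsilon=8\sqrt{dL/n}.
\]

\subsection{Size and shape of an edge}

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. For $j\in S$, let $\xi_j$ be the standardised residual of the population regression of $X_j$ on $X_{S\setminus j}$. We describe the edge to $j$ by
\[
\theta_{jk}=\E[Yh_k(\xi_j)],\qquad
\omega_j=\|\E(Y\mid X_S)-\E(Y\mid X_{S\setminus j})\|_8 .
\]
Here $\theta_{jk}$ is the component of order $k$ and $\omega_j\ge|\theta_{jk}|$ is the total size. Collinearity enters only through the tolerance of the node itself,
\[
\tau_j^2=\operatorname{var}(X_j\mid X_{-j})/\operatorname{var}(X_j).
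\]

\section{Spurious edges and the role of shape}\label{sec:intuition}

We first give the intuition. A spurious edge between $Y$ and $X_j$ arises when both depend on a standardised combination $Z$ of $d$ other nodes. There are about $p^d$ sets of such nodes, so each of the two links can have strength of order $\varepsilon$ without being noticed. Two linear links produce a spurious linear edge of strength $\varepsilon^2$. This is the term $d\log p/n$.

The link from $Z$ to $Y$ can have any shape. But the link from $Z$ to $X_j$ is linear, because the predictors are Gaussian, and a weak linear link transmits nonlinear functions poorly. For standard normal $G$,
\begin{equation}\label{eq:mehler}
\E\, h_k\big(\delta z+\sqrt{1-\delta^2}\,G\big)=\delta^kh_k(z).
\end{equation}
The spurious component of order $k$ should therefore be at most $\varepsilon^k\cdot\varepsilon$.

There are two obstacles to using this. The residual of $X_j$ on the other nodes cannot be estimated when $p>n$ and $\Sigma^{-1}$ is dense. And $\E(Y\mid X)$, an arbitrary function of $d$ variables, cannot be estimated either. The selector below estimates neither.

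\section{Nodewise selection in high dimensions}\label{sec:selection}

\subsection{Residuals when $p>n$}

If $\varepsilon>1$ we select nothing. Otherwise fix $j$, and let $P_T$ be the projection onto the span of the columns in $T$. Let $u$ maximise $\ip{u}{x_j}$ over the vectors $u=\X b$ satisfying
\begin{equation}\label{eq:proxy}
|u|_2=1,\qquad |P_Tu|_2\le\varepsilon\quad\text{for all $T$ with }j\notin T,\ |T|\le2d .
\end{equation}
If there is no such vector, $j$ is not selected. The problem for $b$ depends only on $\X^\top\X$, and ties are broken by a measurable function of that matrix. Hence replacing $\X$ by $O\X$, with $O$ orthogonal, replaces $u$ by $Ou$. We never need $u$ to be close to the true residual.

Put $\delta_T=|P_Tu|_2$ and $z_T=P_Tu/\delta_T$, with $z_T=0$ if $\delta_T=0$. For an order $k\ge1$, let $\tilde h$ be $h_k$ with its values clipped to $[-\varepsilon^{-1/2},\varepsilon^{-1/2}]$. Let $\mathcal T_j$ be the family of sets of at most $d$ nodes that do not contain $j$. Define
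\begin{equation}\label{eq:stat}
Z_T(y)=\ip y{h_k(u)}-\delta_T^k\ip y{\tilde h(z_T)},\qquad
M_T(y)=\max_{U\in\mathcal T_j}|Z_{T\cup U}(y)| .
\end{equation}
By \eqref{eq:mehler}, the second term of $Z_T$ estimates the association that passes through $T$.

\subsection{Rotation tests}

Each $T\in\mathcal T_j$ is a possible explanation of the data without node $j$. We reject $T$ at order $k$ if one of the following statistics strictly exceeds its upper $\alpha_k$-quantile, where $\alpha_k=\alpha/(3p2^k)$:
\begin{itemize}
\item[(a)] $|z_T|_{6k}$;
\item[(b)] $\Lambda_T=\max_i\big|(P_T)_{ii}-|T|/n\big|$;
\item[(c)] $M_T(y)$.
\end{itemize}
The quantiles are obtained by holding the data fixed and replacing $\X$ by $O\X$. For (a) and (b), $O$ is uniform on the orthogonal group. For (c), it is uniform on the subgroup that fixes the columns in $T$. The vector $y$ is never rotated.

We put $j$ in $\hat S$ if, at some order $k$, every $T\in\mathcal T_j$ is rejected. The only inputs besides the data are $d$ and $\alpha$.

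\begin{theorem}[No false edges]\label{thm:valid}
The selector $\hat S$ is conservative for all $n$, $p$ and $d$.
\end{theorem}

\begin{theorem}[Selected edges]\label{thm:power}
For each $k\ge1$ there is a constant $C$, depending only on $k$, with the following property. Suppose that $L^{3k}\le n$, that $\|\E(Y\mid X)\|_8\le\sigma$ for some $\sigma>0$, and that $e=Y-\E(Y\mid X)$ satisfies $\E[\exp(te)\mid X]\le\exp(\sigma^2t^2/2)$ for all $t$. Then, with probability at least $1-C/L$, the set $\hat S$ contains every $j\in S$ such that
\begin{equation}\label{eq:power}
\tau_j^k|\theta_{jk}|\ \ge\ C\Big\{\sigma\big(\sqrt{L/n}+\varepsilon^{k+1}\big)+\varepsilon\,\omega_j\Big\}.
\end{equation}
\end{theorem}

The proofs are in Appendices~\ref{app:valid} to~\ref{app:power}. The edge need not be additive, and the response may be discrete or heteroscedastic. The last term in \eqref{eq:power} asks that order $k$ is not a negligible part of the edge; Appendix~\ref{app:third} shows that it cannot be dropped. If several nodes satisfy the model, dividing $\alpha$ by their number excludes false edges at all of them simultaneously, and only $L$ changes.

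\section{The weakest edges that can be selected}\label{sec:limits}

Fix $\alpha$ and $\eta>0$, and let $n\to\infty$ with
\begin{equation}\label{eq:regime}
d\log p\le n^{1-\eta},\qquad d^2\le p^{1-\eta},\qquad \eta\log n\le\log p=n^{o(1)} .
\end{equation}
A \emph{shape} is a function $g=\sum_{k\ge1}g_kh_k$ with $\|g(G)\|_2=1$ and $\|g(G)\|_8<\infty$. Consider distributions in $\mathcal P_d$ with
\begin{equation}\label{eq:edge}
Y=\kappa\, g(X_j)+f(X_{S\setminus j})+e,\qquad 0<\kappa\le1 .
\end{equation}
Here $e$ is independent standard normal noise, $\operatorname{var}X_j=1$, $\tau_j\ge\tau_0$ for a fixed $\tau_0>0$, and $f$ is any function with $\|f(X_{S\setminus j})\|_8\le1$. We write $\Pb_j$ for the simplest case, $\Sigma=I$ and $f=0$. Define
\[
\kappa_g=\begin{cases}
\sqrt{\log p/n}+(d\log p/n)^{(k+1)/2}&\text{if $g$ is a polynomial of degree $k$,}\\
\sqrt{\log p/n}&\text{if $g$ is not a polynomial.}
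\end{cases}
\]

\begin{theorem}[Optimal edge strength]\label{thm:main}
Assume \eqref{eq:regime}. There are $c,C>0$, depending only on $g,\alpha,\eta,\tau_0$, such that the following hold.
\begin{itemize}
\item[(a)] If $\kappa\ge C\kappa_g$, the selector of Section~\ref{sec:selection} selects $j$ with probability tending to one, uniformly over \eqref{eq:edge}.
\item[(b)] If $\kappa\le c\kappa_g$ and $n$ is large, every conservative selector has $\Pb_j(j\in\hat S)\le2\alpha$ for some $j$.
\item[(c)] If $\kappa\le c\,d\log p/n$, every conservative selector that uses the data only through $(\X^\top\X,\X^\top y,y^\top y)$ has $\Pb_1(1\in\hat S)\le\alpha+o(1)$.
\end{itemize}
\end{theorem}

Part (a) is proved in Appendix~\ref{app:power}, and parts (b) and (c) in Appendix~\ref{app:lower}. As an example take $d\log p=n^{0.8}$. A linear edge then needs strength $n^{-0.2}$, a quadratic edge $n^{-0.3}$, a cubic edge $n^{-0.4}$, and a sigmoid edge only $\sqrt{\log p/n}$.

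Part (c) covers MDL, AIC and BIC applied to least squares, ridge or lasso fits, with tuning parameters computed from the same second moments. If such a method is calibrated to be conservative, it still needs strength of order $n^{-0.2}$ for the sigmoid edge.

\subsection{Selection in polynomial time}

The selector of Section~\ref{sec:selection} searches over subsets. For well-conditioned predictors the search can be avoided, at the cost of one factor $\varepsilon$. Let $\hat x_l=x_l/|x_l|_2$. For each $j$, minimise $|u|_2$ subject to
\begin{equation}\label{eq:convex}
\ip u{\hat x_j}\ge\sqrt\lambda/2,\qquad \max_{l\ne j}|\ip u{\hat x_l}|\le8\sqrt{L/n},
\end{equation}
and rescale the solution to $|u|_2=1$. Select $j$ if this quadratic program is feasible and
\[
|\ip y{h_k(u)}|>C_0|y|_4\big(\sqrt{L/n}+\varepsilon^k\big).
\]

\begin{proposition}\label{prop:fast}
Suppose that the correlation matrix of $X$ has smallest eigenvalue at least $\lambda$. There are constants $c,C_0,C$, depending only on $k$ and $\lambda$, such that if $L^{3k}\le n$ and $\varepsilon\le c$, this rule has $\Pb(\hat S\subseteq S)\ge1-\alpha$. It also satisfies Theorem~\ref{thm:power} with $\varepsilon^k$ in place of $\varepsilon^{k+1}$.
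\end{proposition}

For a shape that is not a polynomial, any $k\ge1/\eta$ with $g_k\ne0$ thus gives the optimal rate $\sqrt{\log p/n}$. For polynomial shapes, the next result shows that the lost factor cannot be recovered by low-degree statistics. This is a common form of evidence for computational hardness, though not a proof of it (Kunisky et al., 2022).

\begin{proposition}\label{prop:low}
Assume \eqref{eq:regime}. Let $g$ have degree $k\ge2$, let $d^k\ge n$, and let $\kappa\le n^{-\gamma}(d\log p/n)^{k/2}$ for a fixed $\gamma>0$. There is a law $\bar\Pb$ such that $\bar\Pb^n$ is within $o(1)$ of $\Pb_1^n$ in total variation, and a mixture $\Pi$ of $n$-fold laws from $\mathcal P_d$ with $1\notin S$ and $\|\Sigma-I\|_{\rm op}=o(1)$, for which
\[
|\E_\Pi\phi-\E_{\bar\Pb^n}\phi|\le o(1)\operatorname{sd}_{\bar\Pb^n}(\phi).
\]
This holds uniformly over all sums $\phi$ of square-integrable functions of at most $n^{\gamma/(2k)}$ observations each.
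\end{proposition}

The condition $d^k\ge n$ covers the cases of interest, since otherwise $\varepsilon^k\le n^{-1/2+o(1)}$. The two propositions are proved in Appendices~\ref{app:power} and~\ref{app:lower}.

\section{Conclusion and discussion}

We asked how strong an edge must be to be selected when false edges are to be avoided for every response distribution and every Gaussian covariance. The answer is determined by the degree of the edge as a polynomial. An unknown covariance allows hidden paths to imitate a weak edge, but these paths imitate linear edges far better than nonlinear ones. A linear working model discards exactly the part of the signal that is hardest to imitate.

The results have limits. The predictors are Gaussian, as in the nodewise model of Waldorp (2026), so networks in which the predictors are nonlinearly related to each other are not covered. The bound $d$ must be supplied. The gain concerns edges whose shape stays nonlinear as they become weak; a small coefficient inside a fixed sigmoid acts as a linear edge, and is covered by Theorem~\ref{thm:power} with $k=1$. Finally, the constants grow with $k$, and we have not examined by simulation at what sample sizes the higher orders become useful.

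\appendix

\section{No false edges (Theorem~\ref{thm:valid})}\label{app:valid}

The matrix $\X$ has the same law as $O\X$ for every orthogonal $O$. For a fixed set $T$ we can also write $\X_{T^c}=\X_TB+E$, where $E$ has independent, identically distributed centred Gaussian rows and is independent of $\X_T$. Hence
\begin{equation}\label{eq:inv}
\text{given $\X_T$, the law of $\X$ is invariant under rotations that fix $\X_T$.}
\end{equation}
For $T=S$, the matrix $E$ is independent of $(\X_S,y)$, so \eqref{eq:inv} also holds given $y$.

Let $j\notin S$, so that $S\in\mathcal T_j$. For each of the three tests of $S$, the existence of $u$ and the critical value are constant on the orbits of the relevant group. Averaging over that group shows that the test rejects with probability at most $\alpha_k$. Selecting $j$ requires rejecting $S$ at some order. Therefore $\Pb(\hat S\not\subseteq S)\le3p\sum_k\alpha_k=\alpha$. \qed

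\section{Random rotations}\label{app:rot}

In this appendix $L^{3k}\le n$ and $\varepsilon\le1$, so $d\le n/64$. Constants depend only on $k$. Put $D=k+2$, so that $\alpha_k\ge e^{-DL}$, and put
\[
r=\sqrt{L/n}+\varepsilon^{k+1}.
\]
Let $w$ be uniform on the sphere $|w|_2=1$ in a subspace of dimension at least $n-d$. This sphere satisfies a logarithmic Sobolev inequality with an absolute constant. Hence, for Lipschitz $F$ and $q\ge2$,
\begin{equation}\label{eq:poincare}
\|F(w)-\E F(w)\|_q\le C\sqrt q\,\big\|\,\|\nabla F(w)\|_{\rm Eucl}\big\|_q
\end{equation}
(Aida and Stroock, 1994). The function $|w|_{6k}$ has bounded mean and Euclidean Lipschitz constant $n^{-1/(6k)}$. So its $L^q$ norm is bounded for $q=O(L)$.

Call a set $T$ \emph{regular} if $|z_T|_{6k}\le A$ and $\Lambda_T\le A\sqrt{L/n}$. After a uniform rotation, $z_T$ is zero or uniform on the sphere. Also, $(P_T)_{ii}$ is then a $2$-Lipschitz function of a uniform Euclidean unit vector, with mean $|T|/n$. By \eqref{eq:poincare}, Markov's inequality and a union bound over $i$, we can choose $A=A(k)$ so that each of the two conditions fails with probability at most $e^{-DL}$.

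It follows that a set which passes tests (a) and (b) is regular. It also follows that any fixed set of at most $d$ nodes, which may contain $j$, is regular in the data except with probability $2e^{-DL}$. In the same way $|u|_{6k}\le A$ except with probability $e^{-DL}$.

\begin{lemma}\label{lem:rot}
Fix $y\in\mathbb R^n$ and a subspace $V$ of dimension $m\le d$ whose projection $P$ satisfies $\max_i|P_{ii}-m/n|\le A\sqrt{L/n}$. Fix $z\in V$ with $|z|_{6k}\le A$, and $a,b\ge0$ with $a^2+b^2=1$. Let $w$ be uniform on $\{w\perp V:|w|_2=1\}$ and put $v=az+bw$.
\begin{itemize}
\item[(i)] With probability at least $1-e^{-2DL}$,
\[
|\ip y{h_k(v)}-a^k\ip y{h_k(z)}|\le C|y|_4\sqrt{L/n}.
\]
\item[(ii)] With probability at least $1-e^{-3DdL}$, we have $|\tilde h(v)|_4\le C$ and
\[
|\ip y{\tilde h(v)}-a^k\ip y{h_k(z)}|\le C|y|_4\,\varepsilon .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We may take $|y|_4=1$.

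(i) Put $N=n-m$. The odd moments of $w_i$ vanish, and for fixed $l$,
\[
\E w_i^{2l}=\frac{n^l(1-P_{ii})^l\,\E G^{2l}}{N(N+2)\cdots(N+2l-2)}=\E G^{2l}+O\big(\sqrt{L/n}\big).
\]
With \eqref{eq:mehler} this gives $|\E h_k(v_i)-a^kh_k(z_i)|\le C\sqrt{L/n}\,(1+|z_i|)^k$. By Cauchy--Schwarz, the mean of $F(w)=\ip y{h_k(v)}$ is within $C\sqrt{L/n}$ of $a^k\ip y{h_k(z)}$. Moreover,
\[
\|\nabla F\|_{\rm Eucl}\le n^{-1/2}|h_k'(v)|_4\le Cn^{-1/2}(1+|w|_{6k})^k .
\]
Apply \eqref{eq:poincare} with $q=2DL$, and then Markov's inequality.

(ii) Each probabilistic bound below holds except with probability $e^{-t}$, where $t=4DdL\le Cn\varepsilon^2$. Write $w=(I-P)\mathbf g/|(I-P)\mathbf g|_2$ with $\mathbf g\sim N(0,I_n)$. By Gaussian concentration,
\begin{equation}\label{eq:couple}
|w-\mathbf g|_2\le\big||\mathbf g|_2-1\big|+2|P\mathbf g|_2\le C\varepsilon .
\end{equation}
The vector $v'=az+b\mathbf g$ has independent coordinates. Since $\tilde h^4\le\varepsilon^{-2}$ and $\E\tilde h(v_i')^4\le C(1+|z_i|)^{4k}$, Bernstein's inequality gives
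\[
|\tilde h(v')|_4^4\le C+C\varepsilon^{-2}t/n\le C .
\]

We first compare $v$ with $v'$. The set $I=\{i:|v_i-v_i'|>1\}$ has $|I|/n\le C\varepsilon^2$. The function $1+|h_k(x)|$ is comparable to $(1+|x|)^k$, and $|h_k'|\le C(1+|h_k|)$. So for $i\notin I$,
\[
|\tilde h(v_i)-\tilde h(v_i')|\le C(1+|\tilde h(v_i')|)\,|v_i-v_i'| .
\]
On $I$ we use $|\tilde h|\le\varepsilon^{-1/2}$. Together these give $|\tilde h(v)|_4\le C$ and, by H\"older's inequality,
\[
|\ip y{\tilde h(v)-\tilde h(v')}|\le C|v-v'|_2+2\varepsilon^{-1/2}(|I|/n)^{3/4}\le C\varepsilon .
\]

Next, $|h_k-\tilde h|\le\varepsilon|h_k|^3$. By \eqref{eq:mehler},
\[
|\E\tilde h(v_i')-a^kh_k(z_i)|\le C\varepsilon(1+|z_i|)^{3k}.
\]
Thus $\E\ip y{\tilde h(v')}$ is within $C\varepsilon$ of $a^k\ip y{h_k(z)}$.

It remains to bound $\ip y{\tilde h(v')-\E\tilde h(v')}$. The indices with $|y_i|>\varepsilon^{-1/2}$ contribute at most $2\varepsilon^{-1/2}\varepsilon^{3/2}=2\varepsilon$. The other summands are independent and bounded by $2/\varepsilon$, and their variances sum to at most $Cn$. Bernstein's inequality bounds their contribution by $C\{\sqrt{t/n}+t/(n\varepsilon)\}\le C\varepsilon$.
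\end{proof}

\begin{lemma}\label{lem:max}
Fix $\X$, a vector $y$ and a regular $T\in\mathcal T_j$. After a uniform rotation of $\X$ that fixes $\X_T$, with probability at least $1-e^{-DL}$,
\[
M_T(y)\le C|y|_4\,r\qquad\text{and}\qquad\max_{U\in\mathcal T_j}|\tilde h(z_{T\cup U})|_4\le C .
\]
\end{lemma}

\begin{proof}
The rotation leaves $z_T$ and all $\delta_{T\cup U}$ unchanged. Take $V$ to be the span of $\X_T$ and $z=z_T$ in Lemma~\ref{lem:rot}. The rotated $u$ has the form $v$ with $a=\delta_T$. Since $P_TP_{T\cup U}=P_T$, the rotated $z_{T\cup U}$ has that form with $a=\delta_T/\delta_{T\cup U}$.

Apply part (i) to $u$, and part (ii) to each of the at most $p^d$ sets $U$. Both terms of $Z_{T\cup U}(y)$ are then close to $\delta_T^k\ip y{h_k(z_T)}$. The first error is at most $C|y|_4\sqrt{L/n}$. The second is at most $C|y|_4\varepsilon\delta_{T\cup U}^k\le C|y|_4\varepsilon^{k+1}$, by \eqref{eq:proxy}. If $\delta_{T\cup U}=0$, then $\delta_T=0$ and the second error is zero. The total failure probability is at most $e^{-2DL}+p^de^{-3DdL}\le e^{-DL}$.
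\end{proof}

\section{Selected edges (Sections~\ref{sec:selection} and~\ref{sec:limits})}\label{app:power}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Fix $j\in S$ satisfying \eqref{eq:power} and drop the index $j$. Since $0<|\theta_k|\le\omega$, a large constant in \eqref{eq:power} makes $\varepsilon/\tau$ as small as we need. We use a bounded number of events, each failing with probability at most $C/(dL)$. A union bound over $j\in S$ then gives the theorem. The maximisers in \eqref{eq:proxy} do not depend on the scale of $X_j$, so we take $\operatorname{var}X_j=1$.

\emph{The vector $u$ exists.} Let $\zeta\sim N(0,I_n)$ contain the standardised population residuals of $X_j$ on $X_{-j}$. It lies in the span of $\X$ and is independent of $\X_{-j}$. We use $\Pb(\chi^2_m>2m+3t)\le e^{-t}$ with $t=4dL$, and a union bound over at most $p^{2d}$ sets. This gives $|P_T\zeta|_2^2\le16dL/n$ for all $T$ in \eqref{eq:proxy}. Also $|\zeta|_2\ge1/2$. So $\zeta/|\zeta|_2$ is feasible. Since $x_j-\tau\zeta$ is independent of $\zeta$,
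\begin{equation}\label{eq:corr}
\ip u{x_j}\ge\ip\zeta{x_j}/|\zeta|_2\ge\tau-C\varepsilon .
\end{equation}

Put $T_0=S\setminus j$. Write $y=f+\Delta+e$, where $f$ contains the values of $\E(Y\mid X_{T_0})$ and $f+\Delta$ those of $\E(Y\mid X_S)$. By Chebyshev's inequality, $|y|_4+|f|_4\le C\sigma$ and $|\Delta|_4\le2\omega$. We may assume that $T_0$ and $S$ are regular and that $|u|_{6k}\le A$. The statistic $Z_{T_0\cup T}$ is linear in $y$, and we treat the three parts uniformly over $T\in\mathcal T_j$.

\emph{The other edges.} The vector $f$ is a function of $\X_{T_0}$. By \eqref{eq:inv}, Lemma~\ref{lem:max} for the set $T_0$ applies to the data themselves. Hence, for all $T\in\mathcal T_j$,
\[
|Z_{T_0\cup T}(f)|\le C\sigma r,\qquad |\tilde h(z_{T_0\cup T})|_4\le C .
\]

\emph{The noise.} Given $\X$, the $e_i$ are independent and sub-Gaussian. So $|\ip e{h_k(u)}|\le C\sigma\sqrt{L/n}$. By a union bound, $|\ip e{\tilde h(z_{T_0\cup T})}|\le C\sigma\varepsilon$ for all $T$. Hence $|Z_{T_0\cup T}(e)|\le C\sigma r$.

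\emph{The edge.} The second term of $Z_{T_0\cup T}(\Delta)$ is at most $C\varepsilon^k\omega$ in absolute value. For the first term, $\Delta$ is a function of $\X_S$, so \eqref{eq:inv} and Lemma~\ref{lem:rot}(i) give
\[
|\ip\Delta{h_k(u)}-\delta_S^k\ip\Delta{h_k(z_S)}|\le C\omega\sqrt{L/n}.
\]
Let $\xi$ now denote the vector of sample values of $\xi_j$, and let $\hat\xi$ be $(I-P_{T_0})\xi$ scaled to $|\hat\xi|_2=1$. As in \eqref{eq:couple}, $|\hat\xi-\xi|_2\le C\varepsilon$. Also $|\xi|_{6k}\le C$.

We have $P_Su=s\hat\xi+P_{T_0}u$ with $s=\ip u{\hat\xi}$. Moreover, $0\le\ip{\hat\xi}{x_j}\le|x_j|_2\le1+C\varepsilon$ and
\[
\ip u{x_j}\le s\ip{\hat\xi}{x_j}+\varepsilon|x_j|_2 .
\]
With \eqref{eq:corr}, this gives $\tau/2\le s\le\delta_S\le s+\varepsilon$. Therefore $\delta_S|z_S-\hat\xi|_2\le2\varepsilon$, and H\"older's inequality gives
\[
\delta_S^k|\ip\Delta{h_k(z_S)-h_k(\xi)}|
\le C\delta_S|\Delta|_4\big|(1+|z_S|+|\xi|)^{k-1}\big|_4|z_S-\xi|_2\le C\varepsilon\omega .
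\]
Because $\xi_j$ is independent of $X_{T_0}$, the average $\ip\Delta{h_k(\xi)}$ has mean $\theta_k$. Its variance is at most $C\omega^2/n$. So it is within $\varepsilon\omega$ of $\theta_k$, except with probability $C/(dL)$.

\emph{Conclusion.} Taking $U=T_0$ in \eqref{eq:stat}, we have for every $T\in\mathcal T_j$ that
\[
M_T(y)\ge(\tau/2)^k|\theta_k|-C(\sigma r+\varepsilon\omega).
\]
If $T$ is not regular, it is rejected by (a) or (b). If it is regular, Lemma~\ref{lem:max} bounds the critical value of (c) by $C|y|_4r\le C\sigma r$. So \eqref{eq:power}, with a large enough constant, implies that every $T$ is rejected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Under \eqref{eq:regime}, $L\asymp\log p\to\infty$, $L^{3k}\le n$ for large $n$, and $\varepsilon\le Cn^{-\eta/2}$. In \eqref{eq:edge} we can take $\sigma$ constant, and $\omega_j\le2\kappa\|g(G)\|_8$. By \eqref{eq:mehler}, $\theta_{jk}=\kappa g_k\rho^k$, where $\rho=\operatorname{corr}(X_j,\xi_j)\ge\tau_0$. So $\varepsilon\omega_j=o(|\theta_{jk}|)$ whenever $g_k\ne0$.

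If $g$ is a polynomial, apply Theorem~\ref{thm:power} with $k$ equal to its degree. Otherwise apply it with any $k\ge1/\eta$ such that $g_k\ne0$, for which $\varepsilon^{k+1}\le Cn^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Constants now also depend on $\lambda$. The solution of \eqref{eq:convex} is unique, so it rotates with $\X$. Its norm is at least $\sqrt\lambda/2$, so after rescaling $\max_{l\ne j}|\ip u{\hat x_l}|\le C\sqrt{L/n}$. By the usual singular value bounds for Gaussian matrices, the matrix $(\ip{\hat x_l}{\hat x_m})_{l,m\in S}$ has smallest eigenvalue at least $\lambda/4$, except with probability $e^{-DL}$. Hence $\delta_{S\setminus j}\le C\varepsilon$.

For $j\notin S$, apply \eqref{eq:inv} given $y$, and Lemma~\ref{lem:rot}(i) with $V$ the span of $\X_S$. Except with probability $4e^{-DL}\le\alpha/p$,
\[
|\ip y{h_k(u)}|\le C|y|_4\big(\sqrt{L/n}+\varepsilon^k\big).
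\]
This fixes $C_0$ and excludes false edges.

For $j\in S$ we have $\tau_j\ge\sqrt\lambda$. As in the first step of the proof of Theorem~\ref{thm:power}, $\zeta/|\zeta|_2$ is feasible for \eqref{eq:convex}. So the solution has norm at most one, and $\ip u{\hat x_j}\ge\sqrt\lambda/2$ after rescaling. This replaces \eqref{eq:corr}. The bounds on $\ip e{h_k(u)}$ and $\ip\Delta{h_k(u)}$ in that proof then hold with $\sqrt\lambda/2$ in place of $\tau$. Lemma~\ref{lem:rot}(i) for $T_0$ bounds $|\ip f{h_k(u)}|$ by $C\sigma(\sqrt{L/n}+\varepsilon^k)$. Adding the three parts completes the proof.
\end{proof}

\section{Lower bounds (Section~\ref{sec:limits})}\label{app:lower}

\subsection{Hidden directions}\label{app:hidden}

Consider a joint law for $W=(X_1,Y)$ and a standard normal variable $Z$. Let $\ell(W,Z)$ be its density with respect to the product of its marginals. Expand $\ell=1+\sum_{m\ge1}\ell_m(W)h_m(Z)$ and put
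\[
K(\rho)=\sum_{m\ge1}\rho^m\,\E\ell_m(W)^2 .
\]
For $T\subseteq\{2,\dots,p\}$ with $|T|=d$, define $Q_T$ by drawing $X_{-1}\sim N(0,I)$, setting $Z=d^{-1/2}\sum_{l\in T}X_l$, and drawing $W$ given $Z$. Let $\bar\Pb$ be the law in which $W$ has the same marginal but is independent of $X_{-1}$. Let $\Pi$ be the average of $Q_T^n$ over $T$.

Let $J=|T\cap T'|$ for independent uniform sets $T,T'$. By \eqref{eq:mehler},
\begin{equation}\label{eq:chi}
1+\chi^2(\Pi,\bar\Pb^n)=\E\{1+K(J/d)\}^n .
\end{equation}
The hypergeometric law is dominated by the binomial law in convex order (Hoeffding, 1963). So under \eqref{eq:regime},
\begin{equation}\label{eq:overlap}
\E p^{\eta J/2}\le\{1+p^{\eta/2}d/(p-1)\}^d\to1 .
\end{equation}
Hence $\Pi$ and $\bar\Pb^n$ are within $o(1)$ in total variation whenever
\begin{equation}\label{eq:small}
K(\rho)\le\rho\,\eta\, d\log p/(2n)\qquad\text{for all }0\le\rho\le1 .
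\end{equation}

Put $\delta=c_1\sqrt{d\log p/n}$ for a small constant $c_1$. Let $m_\delta(x,z)$ be the density of a standard Gaussian pair with correlation $\delta$, relative to an independent pair. Then $\|m_\delta-1\|_2^2=\delta^2/(1-\delta^2)$.

\begin{lemma}[Imitating a polynomial edge]\label{lem:imitate}
Let $g$ have degree $k$, and let $\kappa\le a\delta^k$, where $a\le n^{-\beta}$ for a fixed $\beta>0$. For large $n$ there is a law for $(W,Z)$ such that each $Q_T$ lies in $\mathcal P_d$, with $1\notin S$ and $\|\Sigma-I\|_{\rm op}=\delta$. Moreover, $\bar\Pb^n$ is within $o(1)$ of $\Pb_1^n$ in total variation, and
\[
K(\rho)\le C(\delta^2\rho+a^2\rho^k)\qquad\text{for }0\le\rho\le1,
\]
where $C$ depends only on $g$ and $\beta$.
\end{lemma}

\begin{proof}
Norms refer to independent standard normal variables $x,y,z$. Fix an integer $R>1/\beta$, so that $na^{R+1}\to0$. Let $\mathsf U$ be the operator $\mathsf U\psi(x)=\E\psi(\delta x+\sqrt{1-\delta^2}\,G)$. It is a contraction on $L^1$, and by \eqref{eq:mehler} it is invertible on polynomials. Define
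\[
\psi_0(y,z)=\sum_{m=1}^R\frac{\kappa^mh_m(y)}{\sqrt{m!}}\,(\mathsf U^{-1}g^m)(z).
\]
Since $g^m$ has degree $km$, we have $\|\psi_0\|_{2R+2}\le Ca$. The part of $\psi_0$ of Hermite degree less than $k$ in $z$ has $L^2$ norm at most $C\kappa\delta^{1-k}\le C\delta$.

Clip $\psi_0$ to $[-1/4,1/4]$, subtract the mean over $y$, and call the result $\psi$. Then $|\psi|\le1/2$. Since $\psi_0$ has mean zero over $y$,
\[
\|\psi-\psi_0\|_2\le4^R\|\psi_0\|_{2R+2}^{R+1}\le Ca^{R+1}.
\]
Give $(X_1,Y,Z)$ the density $m_\delta(x,z)\{1+\psi(y,z)\}$ relative to independent standard normals. Under $Q_T$, the vector $X$ is Gaussian with $\|\Sigma-I\|_{\rm op}=\delta$, and $Y$ depends on $X$ only through $Z$. So $S\subseteq T$.

The relative density of $(X_1,Y)$ is $1+\mathsf U\psi$, where $\mathsf U$ acts on the second argument. Under $\Pb_1$ it is $\exp(\mu y-\mu^2/2)$ with $\mu=\kappa g(x)$. The Taylor polynomial of this function of degree $R$ in $\mu$ is $1+\mathsf U\psi_0$. The remainder has $L^1$ norm at most $C\kappa^{R+1}$, because derivatives of the Gaussian density are integrable. So $\bar\Pb$ and $\Pb_1$ are within $Ca^{R+1}=o(1/n)$ in total variation.

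Finally,
\[
\ell=\frac{1+\psi+(m_\delta-1)(1+\psi)}{1+\mathsf U\psi},
\]
where the denominator is at least $1/2$ and does not involve $z$. The term $(m_\delta-1)(1+\psi)$ has norm at most $C\delta$. The part of $\psi$ of degree less than $k$ in $z$ has norm at most $C(\delta+a^{R+1})\le C\delta$, and the rest has norm at most $Ca$. This gives the bound on $K$.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
It is enough to treat the two terms of $\kappa_g$ separately.

Suppose first that $\kappa\le c\sqrt{\log p/n}$. The Kullback--Leibler divergence from $\Pb_j^n$ to the law with $\kappa=0$ is $n\kappa^2/2$. By Fano's inequality, some $j$ has
\[
\Pb_j(\hat S=\{j\})\le(n\kappa^2/2+\log2)/\log p\le\alpha
\]
for small $c$ and large $n$. Since $\Pb_j(\hat S\not\subseteq\{j\})\le\alpha$, we obtain $\Pb_j(j\in\hat S)\le2\alpha$.

Now suppose that $g$ has degree $k$ and $\kappa\le\delta^{k+1}$. Apply Lemma~\ref{lem:imitate} with $a=\delta$. For small $c_1$, condition \eqref{eq:small} holds, so $\Pi$ is within $o(1)$ of $\Pb_1^n$. A conservative selector has $\Pi(1\in\hat S)\le\alpha$. Hence $\Pb_1(1\in\hat S)\le\alpha+o(1)$.
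\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Under $\Pb_1$ we have $y=\mu+e$ with $\mu=\kappa g(x_1)$. Compare this with $y'=\mu'+e$, where
\[
\mu'=\kappa\big(g_1x_1+\sqrt{1-g_1^2}\,\mathbf g\big)
\]
and $\mathbf g\sim N(0,I_n)$ is independent. This is a Gaussian linear model with standardised coefficient at most $\kappa$ in absolute value. By the preceding proof with $k=1$, or directly if $g_1=0$, it leads to the selection of node $1$ with probability at most $\alpha+o(1)$.

Condition on $x_1$ and $\mathbf g$. The law of $(\X_{-1},e)$ is rotation invariant. So the law of the second moments of $(\X,y')$ does not change if $\mu'$ is replaced by $O\mu'$, where $O$ fixes $x_1$.

By the central limit theorem, both $\mu$ and $\mu'$ have Euclidean component $\kappa\{g_1\sqrt n+O_P(1)\}$ along $x_1$. Both have an orthogonal component of length $\kappa\{\sqrt{n(1-g_1^2)}+O_P(1)\}$. We can therefore choose $O$ with $\|\mu-O\mu'\|_{\rm Eucl}=O_P(\kappa)=o_P(1)$. This distance bounds the total variation between $N(\mu,I)$ and $N(O\mu',I)$. So the laws of the second moments in the two models differ by $o(1)$.
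\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
Apply Lemma~\ref{lem:imitate} with $a=n^{-\gamma/2}$, and put $N=\lfloor n^{\gamma/(2k)}\rfloor$. The likelihood ratio of $\Pi$ to $\bar\Pb^n$ is an average of products of $n$ factors $1+(\ell-1)$. Expand these products. The projection onto sums of functions of at most $N$ observations has squared norm
\[
\E\sum_{t=0}^N\binom nt K(J/d)^t\le\E\exp_N\{nK(J/d)\},
\]
where $\exp_N(x)=\sum_{t\le N}x^t/t!$. Since $d^k\ge n$, for small $c_1$ we have
\[
nK(J/d)\le(\eta/4)J\log p+x,\qquad x=Cn^{-\gamma}J^k .
\]
If $x\le J$, then $\exp_N(x)\le e^J$. Otherwise $J\ge n^{\gamma/k}$ for large $n$, and again $\exp_N(x)\le(1+x)^N\le e^J$.

Using $\exp_N(x'+x)\le e^{x'}\exp_N(x)$ and \eqref{eq:overlap}, the squared norm is at most $\E p^{\eta J/2}=1+o(1)$. Its constant term contributes $1$, and Cauchy--Schwarz gives the claim.
\end{proof}

\subsection{The term $\varepsilon\omega_j$ in Theorem~\ref{thm:power}}\label{app:third}

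Assume \eqref{eq:regime} and $d\ge2$, and use Section~\ref{app:hidden} with $d-1$ in place of $d$. Let $(X_1,Z)$ be a standard Gaussian pair with correlation $\delta$, and put $V=(Z-\delta X_1)/\sqrt{1-\delta^2}$, which is independent of $X_1$. For $0<a\le\delta$, let $Y\in\{-1,1\}$ have conditional mean
\[
a\,q(X_1)\sin V,\qquad q(x)=\cos x+\sin x .
\]
Then $Y$ is independent of $X_1$, so $S$ is empty under $\bar\Pb$. Also $\ell=m_\delta\{1+aYq(X_1)\sin V\}$, so $K(\rho)\le C\delta^2\rho$ and \eqref{eq:small} holds for small $c_1$. Every conservative selector therefore has $Q_T(1\in\hat S)\le\alpha+o(1)$ for some $T$.

Under $Q_T$ we have $S=T\cup\{1\}$, $\tau_1^2=1-\delta^2$, $\omega_1\le3a$ and $\xi_1=\sqrt{1-\delta^2}X_1-\delta V$. Expanding $h_k(\xi_1)$ in $\delta$ gives
\[
\theta_{1k}=-a\delta\sqrt k\;\E[G\sin G]\;\E[q(G)h_{k-1}(G)]+O(a\delta^2).
\]
Both expectations are nonzero. Hence $|\theta_{1k}|\ge c\,\varepsilon\omega_1$, although the edge cannot be selected.

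\section*{References}
\small
\begin{description}\setlength{\itemsep}{0pt}
\item Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1.
\item B\"uhlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. \emph{Electron. J. Stat.} 9.
\item Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.
\item Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B} 80.
\item Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. \emph{J. Mach. Learn. Res.} 22.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
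\item Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. \emph{Ann. Statist.} 48.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15.
\item Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. Preprint.
\item Kunisky, D., Wein, A. and Bandeira, A. (2022). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. In \emph{Mathematical Analysis, its Applications and Computation}. Springer.
\item Langsrud, \O. (2005). Rotation tests. \emph{Stat. Comput.} 15.
\item Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{ICML}.
\item Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. \emph{Ann. Statist.} 34.
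\item Misra, S., Vuffray, M. and Lokhov, A. (2020). Information theoretic optimal learning of Gaussian graphical models. \emph{COLT}.
\item Peters, J., B\"uhlmann, P. and Meinshausen, N. (2016). Causal inference by using invariant prediction: identification and confidence intervals. \emph{J. R. Stat. Soc. B} 78.
\item Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43.
\item Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.} 42.
\item Waldorp, L. (2026). High-dimensional networks and mean squared error for possibly misspecified models. arXiv:2608.13171.
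\item Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\item Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76.
\end{description}

\end{document}
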